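\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}

\begin{document}

\title{Exact Output Consensus of Uncertain Nonlinear Agents over Switching Digraphs:\\ Minimal Alphabets for Deterministic Unlabelled Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study output consensus of heterogeneous strict-feedback agents with unknown nonlinearities, bounded disturbances with bounded derivatives, stable zero dynamics, and initial states in given compact sets. Each agent measures only its output. At common sampling instants it broadcasts at most one symbol, which carries no sender label and is not acknowledged. The outputs must converge to a common value within the range of the initial outputs. If the switching digraph has a persistent set of roots that hears no other agent, as every fixed digraph with a spanning tree does, on--off pulses give exact exponential consensus, for any sampling period and with no knowledge of the network. If the digraph only has a joint spanning tree over windows of bounded length, three transmitted symbols suffice, and for five or more agents no deterministic protocol succeeds with two symbols and silence. In this second class, convergence is exponential when bounds on the network size and the window length are known. For deterministic protocols that use one rule for all agents and all network sizes, the optimal worst-case distance to the limit is of order $1/t$, for every finite alphabet of at least three symbols. All the proposed protocols estimate the unknown dynamics exactly after a finite time and recover the transient of a linear counterpart.
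\end{abstract}

\section{Introduction}

Agents that coordinate over a digital network can exchange only finitely many symbols per sampling period. How small the alphabet can be, and what must be assumed about the agents and the network in return, is the data rate problem for consensus.

For integrators on a fixed connected undirected graph, Li, Fu, Xie, and Zhang (2011) obtained exponential average consensus with the quantizer levels $-1,0,1$. The level $0$ is represented by silence, so the scheme is counted as using one bit. Ran and Xie (2021) carried this data rate over to uncertain nonlinear strict-feedback agents by means of extended state observers (ESOs). Their Theorems 2 and 3 give practical estimation, practical output consensus, and recovery of the transient of a linear system. The graph is fixed and undirected, and the design uses its size and Laplacian eigenvalues. Ran, Feng, Li, and Xie (2022) allowed bounded runs of packet losses that hit all links together and are revealed by acknowledgments. Consensus remains practical in that work.

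More general networks have been treated for linear agents. Exact averaging with finitely many bits on fixed strongly connected digraphs is achieved in Lee, Michelusi, and Scutari (2019) and Makridis, Rikos, Oliva, and Charalambous (2026). Small alphabets on switching graphs appear in Li and Xie (2011), Li, Liu, Wang, and Yin (2014), and Olshevsky (2014). These three schemes keep a coder for each link, so an agent must know which of its links were active. Ma, Yang, Chen, Qiu, and Hu (2024) solve a quantized output regulation problem on jointly connected graphs. With real-valued messages no such bookkeeping is needed. Local averaging converges exponentially, with no knowledge of the network, whenever the graphs jointly contain a spanning tree over windows of bounded length (Moreau, 2005; Cao, Morse, \& Anderson, 2008). Fast algorithms for rooted graphs, with messages that lengthen as the accuracy increases, are given by Charron-Bost, F\"ugger, and Nowak (2016), and rate limits by F\"ugger, Nowak, and Schwarz (2021).

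Three questions follow. Can the uncertain nonlinear agents of Ran and Xie (2021) agree exactly, with no design data about the network? Does a fixed finite alphabet suffice under the joint spanning tree condition when links cannot be monitored, and how large must it be? What does a finite alphabet cost in speed?

We answer these questions for the same class of plants. As in Ran and Xie (2021), the design is semi-global, the output measurement is free of noise, and the agents share a clock. Symbols carry no sender label and are not acknowledged, and the common limit must lie between the smallest and largest initial outputs. The contributions are as follows.
\begin{enumerate}[i)]
\item Suppose the graph has a persistent root set (Assumption A4), which includes the fixed connected undirected case. Then one symbol and silence give \emph{exact exponential} output consensus, for any sampling period and with no knowledge of the network. The observer is exact after an arbitrarily short time, and the deviation from a linear counterpart is arbitrarily small and decays exponentially (Theorem 2).
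\item Under the joint spanning tree condition alone (Assumption A3), \emph{three} transmitted symbols give exact consensus (Theorem 2). For five or more agents, no deterministic protocol with two symbols and silence achieves even practical consensus (Theorem 3). The usual one-bit quantizer is therefore insufficient for this class.
\item Under A3 with $N\ge4$ agents and window length $B$ both known, three symbols give an exponent within a factor $2(N-1)/(N-2)$ of the best possible with unlimited messages. Without this knowledge they give error $O(1/t)$. No deterministic rule with a finite alphabet that is shared by all agents and works for all $N$ has a better worst-case order (Theorem 4).
\end{enumerate}
To our knowledge, neither the three-symbol threshold nor the $1/t$ law was known even for single integrators. The tools that we borrow from sliding-mode observation and distributed computing are credited where they are used.

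\section{Problem Formulation}

\subsection{Notation}

The Euclidean norm and the matrix norm it induces are written $\|\cdot\|$. For a closed interval $I$, $|I|$ is its length and $\Pi_I$ is the nearest-point projection onto $I$. We put $\mathrm{sat}=\Pi_{[-1,1]}$ and $\sg{x}{p}=|x|^p\,\mathrm{sign}(x)$ for $p>0$. The set-valued sign, with $\mathrm{Sign}(0)=[-1,1]$, is denoted by $\mathrm{Sign}$. Solutions of differential inclusions are locally absolutely continuous functions that satisfy them almost everywhere.

\subsection{Communication Graph}

Let $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and let $T>0$ be a given sampling period. Step $k=0,1,\dots$ takes place at time $kT$ on a digraph $\mathcal G(k)=(\mathcal V,\mathcal E(k))$. An edge $(j,i)\in\mathcal E(k)$ means that $i$ hears $j$ at that step. A \emph{root} of a digraph is a vertex with a directed path to every other vertex. We write $\mathcal G[k,k+B)$ for the union of $\mathcal G(k),\dots,\mathcal G(k+B-1)$.

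At each step an agent either stays silent or broadcasts one of $q$ symbols. It then receives the multiset of symbols broadcast by the agents it hears. It is not told who sent them, and it cannot distinguish a silent neighbour from a missing edge. A sender is not told who heard it.

\subsection{Problem Statement}

Agent $i$ is described by
\begin{equation}\label{plant}
\begin{aligned}
\dot x_{im}&=f_{im}(x_{i1},\dots,x_{im})+x_{i,m+1},\qquad 1\le m<r_i,\\
\dot x_{ir_i}&=f_{ir_i}(x_i,z_i,\omega_i)+u_i,\\
\dot z_i&=f_{i0}(x_i,z_i,\omega_i),\qquad y_i=x_{i1}.
\end{aligned}
\end{equation}
Here $u_i$ is the scalar input, $\omega_i$ is a disturbance, and only $y_i$ is measured. The functions $f_{im}\in C^{r_i+1-m}$, $1\le m\le r_i$, and $f_{i0}\in C^1$ are unknown. The relative degrees $r_i$ may differ. The initial state $(x_i(0),z_i(0))$ lies in a given compact set $\mathcal X_i$ of arbitrary size. The agents share a constant $C_y$ such that $|y_i(0)|<C_y$ on these sets.

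\hd{Assumption A1.} Each $\omega_i$ is locally absolutely continuous, and $\omega_i$ and $\dot\omega_i$ are bounded by a given constant.

\hd{Assumption A2.} The zero dynamics is bounded-input-bounded-state stable. That is, for each $c>0$ there is $c'>0$ such that, for every $t$, the bounds $\|z_i(0)\|\le c$ and $\|(x_i,\omega_i)\|\le c$ on $[0,t]$ imply $\|z_i(t)\|\le c'$.

\medskip
These are the plant assumptions of Ran and Xie (2021). For the network we use one of the following two conditions.

\hd{Assumption A3 (joint spanning tree).} There is an integer $B\ge1$ such that $\mathcal G[k,k+B)$ has a root for every $k$.

\hd{Assumption A4 (persistent root set).} There are an integer $B\ge1$ and a nonempty set $\mathcal R\subseteq\mathcal V$ such that every agent of $\mathcal R$ is a root of every $\mathcal G[k,k+B)$, and no edge ever leads from $\mathcal V\setminus\mathcal R$ into $\mathcal R$.

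\hd{Remark 1.} A4 implies A3. It holds for every fixed digraph with a spanning tree, also when each edge loses up to $B-1$ consecutive packets. It holds for uniformly jointly strongly connected graphs, with $\mathcal R=\mathcal V$. No agent needs to know whether it belongs to $\mathcal R$. Under A3 alone, the roots may change arbitrarily with time.

\medskip
We say that \emph{exact output consensus} is achieved if there is a number $y_\infty$ with
\begin{equation}\label{goal}
\lim_{t\to\infty}y_i(t)=y_\infty\quad(i\in\mathcal V),\qquad
y_\infty\in\mathcal H:=\big[\min_j y_j(0),\ \max_j y_j(0)\big].
\end{equation}
The second requirement is what makes communication necessary. Without it, each agent could regulate its own output to zero. One cannot ask for the average under A3 or A4, since an agent may never hear anyone.

Throughout the paper we put
\begin{equation}\label{DP}
D=(N-1)B,\qquad P=2D\,(\log_2 4D)^2,\qquad a_i=\frac{y_i(0)+C_y}{2C_y}\in(0,1).
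\end{equation}
Section 3 constructs the coders and solves the problem when each agent knows its own state and dynamics. Section 4 uses the output only. Section 5 proves the lower bounds.

\section{Consensus Under Full Information}

Each agent will compute a number $v_i(k)\in[0,1]$ from $a_i$ and the symbols received before step $k$, and will steer its output to the corresponding set point. Communication is organized in \emph{windows} of consecutive steps.

A window is long enough when it has at least $D$ steps. When $D$ is unknown, windows of all dyadic lengths are interleaved by the following \emph{universal schedule}. A window of level $h\ge1$ has $2^h$ steps. Put $p_h=h(h+1)2^h$. Round $n=1,2,\dots$ consists of one window of each level $h$ such that $p_h$ divides $n$, in increasing order of $h$. Rounds follow one another without gaps, and an empty round takes no time.

\hd{Lemma 1.} \emph{At least $\lfloor k/p_h\rfloor$ windows of level $h$ are completed in the first $k$ steps. If $h^*$ is the least $h\ge1$ with $2^h\ge D$, then $p_{h^*}\le P$.}

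\hd{Proof.} Rounds $1,\dots,k$ contain $\lfloor k/p_h\rfloor$ windows of level $h$. Their total length is at most $\sum_{h\ge1}k/(h(h+1))=k$. The second claim follows from $2^{h^*}\le2D$, which gives $h^*+1\le\log_24D$. $\blacksquare$

\subsection{Coding with On--Off Pulses}

In a \emph{flood}, some agents are marked at the start of a window. At each step the marked agents send a pulse and the others are silent. An agent that receives a pulse becomes marked.

\hd{Protocol I.} Use the universal schedule. For each level $h$, agent $i$ stores a number $\xi_{ih}$, initially $0$. Its $m$th binary digit is decided in windows $2m-1$ and $2m$ of that level, as follows.
\begin{enumerate}[1)]
\item In the first window, run a flood in which $i$ starts marked if and only if $a_i\ge\xi_{ih}+2^{-m}$.
\item In the second, run a flood in which $i$ starts marked if and only if it ended the first unmarked.
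\item If $i$ ends the second window unmarked, it adds $2^{-m}$ to $\xi_{ih}$.
\end{enumerate}
Let $m_h(k)$ be the number of digits decided at level $h$ before step $k$. With the current value of $\xi_{ih}$, put $I_{ih}(k)=[\xi_{ih},\xi_{ih}+2^{-m_h(k)}]\subseteq[0,1]$ and
\begin{equation}\label{proj}
v_i(k)=\cdots\circ\Pi_{I_{i3}(k)}\circ\Pi_{I_{i2}(k)}\circ\Pi_{I_{i1}(k)}(a_i).
\end{equation}
All but finitely many of these intervals equal $[0,1]$, so the composition is finite.

\medskip
Levels with short windows may produce wrong digits, and an agent cannot tell which levels these are. The order of the projections in \eqref{proj} makes this harmless.

\hd{Lemma 2.} \emph{Under A4, Protocol I gives $|v_i(k)-v_\infty|\le2\cdot2^{-k/(2P)}$ for all $i$ and $k$, where $v_\infty=\max_{j\in\mathcal R}a_j$.}

\hd{Proof.} Consider a flood of at least $D$ steps. If no agent of $\mathcal R$ starts marked, none becomes marked, because no edge enters $\mathcal R$. Suppose that one does start marked. As long as some agent is unmarked, an edge leaves the marked set within the next $B$ steps, so that set grows. Hence all agents end marked.

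Fix $h\ge h^*$. We claim that after $m$ digits every agent has $\xi_{ih}=2^{-m}\lfloor2^mv_\infty\rfloor$. This holds for $m=0$. Assume it for $m-1$ and call the common value $\xi$.

If $v_\infty\ge\xi+2^{-m}$, an agent of $\mathcal R$ starts the first flood marked, so all agents end it marked. The second flood is then empty, and all add $2^{-m}$. If $v_\infty<\xi+2^{-m}$, the agents of $\mathcal R$ end the first flood unmarked. They start the second one marked, it reaches everyone, and nobody adds $2^{-m}$. This proves the claim.

Thus $v_\infty\in I_{ih}(k)$ for every $h\ge h^*$. After the projection of level $h^*$ in \eqref{proj}, the distance to $v_\infty$ is at most $2^{-m_{h^*}(k)}$. Each later projection is nonexpansive and fixes $v_\infty$, so the distance does not increase. By Lemma 1, $m_{h^*}(k)\ge\lfloor k/(2p_{h^*})\rfloor\ge k/(2P)-1$. $\blacksquare$

\subsection{Coding with Three Symbols}

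Under A3 a flood need not reach everyone, so we no longer try to agree on digits. Instead we start from $v_i(0)=a_i$ and shrink the interval
\[
H(k)=\big[\min_iv_i(k),\ \max_iv_i(k)\big].
\]
For a finite set $\Theta\subset(0,1)$, a \emph{cut at $\Theta$} occupies one window and consists of three operations.
\begin{enumerate}[1)]
\item At the start, agent $i$ sets $\Delta_i=(-1)^{\#\{\theta\in\Theta\,:\,\theta\le v_i\}}$.
\item At each step it broadcasts $\Delta_i\in\{-1,0,1\}$. If it receives a symbol different from $\Delta_i$, it sets $\Delta_i=0$.
\item At the end, if $\Delta_i=0$, it replaces $v_i$ by the nearest point of $\Theta$ (the smaller one in a tie). Otherwise it keeps $v_i$.
\end{enumerate}
Here $0$ is a transmitted symbol and is different from silence.

\hd{Lemma 3.} \emph{Let $H$ and $H'$ be the intervals spanned by the values before and after a cut at $\Theta$.
\begin{itemize}
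\item If $H\cap\Theta=\emptyset$, no value changes.
\item Suppose that $H\cap\Theta=\{\theta\}$ and that $\theta$ is the unique nearest point of $\Theta$ to each point of $H$. Then $H'\subseteq H$. If in addition A3 holds and the window has at least $D$ steps, then $\theta$ is not an interior point of $H'$.
\end{itemize}}

\hd{Proof.} In the first case all agents start with the same symbol, so none switches to $0$. In the second case every agent that moves goes to $\theta\in H$, which gives $H'\subseteq H$.

For the last claim, let $S_-$ be the set of agents with $v_i<\theta$ and $\Delta_i\ne0$, and let $S_+$ be the set with $v_i\ge\theta$ and $\Delta_i\neq0$. The two sets send opposite signs, all other agents send $0$, and both sets can only shrink.

Suppose both are nonempty after $D$ steps. Divide these steps into $N-1$ blocks of length $B$, and assume that neither set changes during some block. One of the two sets does not contain a chosen root of the union graph of that block. An edge therefore enters this set at some step of the block. Its receiver hears a symbol different from its own and leaves the set, a contradiction. So $\#S_-+\#S_+$ drops in each block, from $N$ to at most $1$, and the two sets cannot both be nonempty.

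If $S_-$ ends empty, all new values are at least $\theta$. If $S_+$ ends empty, all are at most $\theta$. $\blacksquare$

\hd{Protocol II.} Let an integer $\bar D\ge D$ be known. Stage $n=1,2,\dots$ consists of two windows of length $\bar D$, with cuts at
\[
\Theta_{n,1}=2^{-n}(4\mathbb Z+1)\cap(0,1)\quad\text{and}\quad\Theta_{n,2}=2^{-n}(4\mathbb Z+3)\cap(0,1).
\]

\hd{Protocol III.} Use the universal schedule. Let $\theta_1,\theta_2,\dots$ be the sequence $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$ of dyadic fractions, ordered by denominator. In the $n$th window of each level, cut at $\{\theta_n\}$. All levels act on the same variables $v_i$.

\hd{Lemma 4.} \emph{Under A3, each of Protocols II and III has a limit $v_\infty\in H(0)$ such that, for all $i$ and $k$,}
\[
|v_i(k)-v_\infty|\le2\cdot2^{-k/(2\bar D)}\quad\text{(Protocol II)},\qquad
|v_i(k)-v_\infty|\le\frac{2P}{k+P}\quad\text{(Protocol III)}.
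\]

\hd{Proof.} It suffices to show that the intervals $H(k)$ are nested and that their lengths obey these bounds. Their common point is then $v_\infty$.

For Protocol II, we show that after stage $n$ all values lie in one cell $2^{-n}[m,m+1]\subseteq[0,1]$ with $m$ an integer. This holds for $n=0$. Let $\theta$ be the midpoint of a cell that contains all values after stage $n-1$. It is the only odd multiple of $2^{-n}$ in the cell, so it belongs to one of $\Theta_{n,1},\Theta_{n,2}$, and the other set misses the cell. Each point of the cell is within $2^{-n}$ of $\theta$, and at least $3\cdot2^{-n}$ from every other point of the set containing $\theta$.

Lemma 3 therefore applies to both cuts. The intervals are nested, and after the stage $\theta$ is not an interior point. The values thus lie in one half of the cell. Hence $|H(k)|\le2^{-\lfloor k/(2\bar D)\rfloor}$.

For Protocol III, every $\Theta$ is a singleton, so Lemma 3 gives nesting for windows of any length. After $n$ windows of level $h^*$, none of $\theta_1,\dots,\theta_n$ is interior to the current interval. Choose $m\ge0$ with $2^m-1\le n\le2^{m+1}-2$. These points include all multiples of $2^{-m}$ in $(0,1)$, so the length is at most $2^{-m}\le2/(n+2)$. By Lemma 1, $n\ge k/P-1$ after $k$ steps. $\blacksquare$

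\medskip
Two cuts per stage are used in Protocol II because an agent at the common endpoint of two cells may not know which of them contains the other values. The window in which it switches to $0$ tells it.

\hd{Remark 2.} Pulse communication is the beeping model of Cornejo and Kuhn (2010), in which finding a maximum digit by digit is a familiar device. Following a maximum by a minimum to single out the roots is the idea of the MinMax algorithms of Charron-Bost and Moran (2021). Operation 2) of a cut is a conflict detector in the sense of Aspnes and Ellen (2014). The count of $N-1$ blocks is the one behind the amortized algorithms of Charron-Bost et al.\ (2016). Approximate agreement by parity messages (Delporte-Gallet, Fauconnier, \& Rajsbaum, 2020) and by bisection with a weak agreement primitive (Mizrahi Erbes \& Wattenhofer, 2024) has been studied in other communication models.

\subsection{The Linear Counterpart}

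The following table lists the three cases and defines an envelope $\varphi$ for each.
\begin{center}
\begin{tabular}{cllll}
\hline
Protocol & Graph & Network data used & Alphabet & $\varphi(t)$\\
\hline
I & A4 & none & one symbol and silence & $2^{-t/(2PT)}$\\
II & A3 & $\bar D\ge(N-1)B$ & three symbols & $2^{-t/(2\bar DT)}$\\
III & A3 & none & three symbols & $PT/(t+PT)$\\
\hline
\end{tabular}
\end{center}
By Lemmas 2 and 4, $|v_i(k)-v_\infty|\le2\varphi(kT)$ in each case. Since $P\ge8$ and $\bar D\ge1$, we have $|\dot\varphi/\varphi|\le1/(2T)$, and so
\begin{equation}\label{slow}
\varphi(0)=1,\qquad\varphi(s)\le e^{(t-s)/(2T)}\varphi(t)\quad(0\le s\le t).
\end{equation}
Define the set points and their limit by
\begin{equation}\label{setpoint}
w_i(t)=C_y(2v_i(k)-1)\quad\text{for }t\in[kT,(k+1)T),\qquad y_\infty=C_y(2v_\infty-1).
\end{equation}
Then $|w_i|\le C_y$ and $y_\infty\in\mathcal H$.

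The rest of the design is local, and we drop the index $i$ where no confusion can arise. Let $\varrho_m=y^{(m-1)}$, $1\le m\le r$. Differentiating along \eqref{plant} gives, by induction, $\varrho_m=x_m+\phi_m(x_1,\dots,x_{m-1})$ with $\phi_1=0$ and $\phi_m\in C^{r+2-m}$. Thus $x\mapsto\varrho$ is a global $C^2$ diffeomorphism, and
\begin{equation}\label{normal}
\dot\varrho=A\varrho+b\,[F(\varrho,z,\omega)+u],\qquad F\in C^1,
\end{equation}
where $(A,b)$ is the chain of $r$ integrators.

Choose $\lambda\ge1/T$, and define $g=[g_1,\dots,g_r]^{\rm T}$ by $s^r+g_rs^{r-1}+\dots+g_1=(s+2\lambda)^r$. The matrix $A_c=A-bg^{\rm T}$ satisfies $\|e^{A_ct}\|\le c_0e^{-\lambda t}$ for some $c_0\ge1$. The full-information control
\begin{equation}\label{ideal}
u^\circ=g_1w-g^{\rm T}\varrho-F(\varrho,z,\omega)
\end{equation}
turns \eqref{normal} into the \emph{linear counterpart}
\begin{equation}\label{linear}
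\dot\varrho^\star=A_c\varrho^\star+bg_1w,\qquad\varrho^\star(0)=\varrho(0),\qquad y^\star=\varrho_1^\star.
\end{equation}
Its state satisfies
\begin{equation}\label{c1}
\|\varrho^\star(t)\|\le c_1:=c_0\max_{\mathcal X}\|\varrho(0)\|+c_0g_1C_y/\lambda .
\end{equation}

\hd{Theorem 1.} \emph{Let the initial states lie in the sets $\mathcal X_i$, and let one of Protocols I--III be used under the conditions in its row of the table. Then $|y_i^\star(t)-y_\infty|\le C_i\varphi(t)$ for all $t\ge0$. The constant $C_i$ does not depend on $N$, $B$, or the graphs.}

\hd{Proof.} Let $e_1$ be the first unit vector and $\tilde\varrho=\varrho^\star-y_\infty e_1$. Since $A_ce_1=-bg_1$,
\[
\dot{\tilde\varrho}=A_c\tilde\varrho+bg_1(w-y_\infty).
\]
For $s\le t$ and $k=\lfloor s/T\rfloor$, \eqref{slow} and $\lambda\ge1/T$ give
\[
|w(s)-y_\infty|\le4C_y\varphi(kT)\le4e^{1/2}C_ye^{(t-s)/(2T)}\varphi(t)\le7C_ye^{\lambda(t-s)/2}\varphi(t).
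\]
They also give $e^{-\lambda t}\le\varphi(t)$. Variation of constants yields
\[
\|\tilde\varrho(t)\|\le c_0\big(c_1+C_y+14g_1C_y/\lambda\big)\varphi(t).\qquad\blacksquare
\]

\section{Consensus Under Output Feedback}

The control \eqref{ideal} needs $\varrho$ and $F$. A linear ESO supplies them only up to a residual error, which is why the scaling function in Ran and Xie (2021) cannot tend to zero. In our design no observer signal enters the coder. The residual itself is removed by using the exact differentiator of Levant (2003) as the ESO.

\subsection{ESO-Based Protocol Design}

Let $\varrho_{r+1}=F(\varrho,z,\omega)$ be the extended state. For a parameter $\varepsilon>0$, each agent runs
\begin{equation}\label{eso}
\begin{aligned}
\dot{\hat\varrho}_m&=\hat\varrho_{m+1}+l_m\varepsilon^{-\frac m{r+1}}\sg{y-\hat\varrho_1}{\frac{r+1-m}{r+1}},\qquad1\le m<r,\\
\dot{\hat\varrho}_r&=\hat\varrho_{r+1}+l_r\varepsilon^{-\frac r{r+1}}\sg{y-\hat\varrho_1}{\frac1{r+1}}+u,\\
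\dot{\hat\varrho}_{r+1}&\in l_{r+1}\varepsilon^{-1}\,\mathrm{Sign}(y-\hat\varrho_1),
\end{aligned}
\end{equation}
from the zero initial state. The gains come from the following known result.

\hd{Lemma 5 (Levant, 2003, 2005; Cruz-Zavala \& Moreno, 2019).} \emph{For every $r\ge1$ there are positive numbers $l_1,\dots,l_{r+1}$ and $\tau_0$ such that every solution of
\begin{equation}\label{incl}
\dot\eta_m=\eta_{m+1}-l_m\sg{\eta_1}{\frac{r+1-m}{r+1}}\quad(1\le m\le r),\qquad
\dot\eta_{r+1}\in[-1,1]-l_{r+1}\mathrm{Sign}(\eta_1)
\end{equation}
with $\|\eta(0)\|\le1$ vanishes for all $t\ge\tau_0$.}

\medskip
If $\eta$ solves \eqref{incl} and $\nu>0$, so does the function with components $\nu^{-(r+2-m)}\eta_m(\nu t)$. Hence, for $0<\nu\le1$,
\begin{equation}\label{settle}
\|\eta(0)\|\le\nu^{r+1}\quad\Longrightarrow\quad\eta(t)=0\ \text{ for }t\ge\nu\tau_0 .
\end{equation}
The right-hand side of \eqref{incl} grows at most linearly. A solution on a finite interval is therefore bounded and extends to $[0,\infty)$, so \eqref{settle} applies to it as well.

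Let $\Omega=\{\varrho\in\mathbb R^r:\|\varrho\|\le c_1+1\}$. By A1 and A2, as long as $\varrho$ has remained in $\Omega$, the triple $(\varrho,z,\omega)$ lies in a fixed compact set. Let $c_F$ bound $|F|$ on this set, and fix
\begin{equation}\label{M}
M\ge c_F+g_1C_y+\|g\|(c_1+1).
\end{equation}
As in Freidovich and Khalil (2008), the input is saturated to protect the plant from the observer transient:
\begin{equation}\label{control}
u=M\,\mathrm{sat}\left(\frac{g_1w-\sum_{m=1}^rg_m\hat\varrho_m-\hat\varrho_{r+1}}{M}\right).
\end{equation}
This input is continuous between sampling instants.

\subsection{Convergence Analysis}

\hd{Theorem 2.} \emph{Let the agents \eqref{plant} satisfy A1 and A2, with initial states in the sets $\mathcal X_i$, and let $T>0$ be arbitrary. Apply the ESO \eqref{eso}, the control \eqref{control}, and one of the following:
\begin{enumerate}[a)]
\item Protocol I, if A4 holds;
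\item Protocol II, if A3 holds and $\bar D\ge(N-1)B$;
\item Protocol III, if A3 holds.
\end{enumerate}
For any $\sigma\in(0,1)$ and $\tau>0$ there are numbers $\varepsilon_i^*>0$, independent of $N$, $B$, and the graphs, with the following property. If $0<\varepsilon_i\le\varepsilon_i^*$ for all $i$, then every maximal closed-loop solution is defined and bounded on $[0,\infty)$, and
\begin{itemize}
\item the state and the unknown dynamics are estimated exactly:
\begin{equation}\label{r1}
\hat\varrho_{im}(t)=\varrho_{im}(t),\qquad t\ge\tau,\quad1\le m\le r_i+1;
\end{equation}
\item exact output consensus \eqref{goal} is achieved, with $\varphi$ as in the table and $C_i$ as in Theorem 1:
\begin{equation}\label{r2}
|y_i(t)-y_\infty|\le(C_i+1)\varphi(t),\qquad t\ge0;
\end{equation}
\item the transient of the linear counterpart is recovered:
\begin{equation}\label{r3}
\|\varrho_i(t)-\varrho_i^\star(t)\|\le\sigma e^{-\lambda t},\qquad t\ge0.
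\end{equation}
\end{itemize}}

\hd{Proof.} The symbols depend only on the initial outputs and the graphs. Thus $w_i$ is the same signal in the nonlinear loop and in \eqref{linear}, and each agent can be treated separately. Local solutions exist because the right-hand side is locally bounded, measurable in time, and upper semicontinuous in the state, with nonempty compact convex values.

We first choose the constants. While $\varrho$ remains in $\Omega$, the bound $|u|\le M$ and Assumptions A1 and A2 bound $\dot\varrho$, $\dot z$, and $\dot\omega$. Since $F\in C^1$, there is $c_2>0$, independent of $\varepsilon$ and $w$, with $|\dot\varrho_{r+1}|\le c_2$ almost everywhere during that time. Choose $\nu\in(0,1]$ so small that $\tau_1=\nu\tau_0$ satisfies
\[
\tau_1\le\tau,\qquad2Mc_0\tau_1e^{\lambda\tau_1}\le\sigma .
\]
Put $\varepsilon^*=\min\{1/c_2,\ \nu^{r+1}/(c_1+c_F)\}$. None of these constants involves the network.

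Let $\varepsilon\le\varepsilon^*$. Take a maximal solution, and let $[0,t^*)$ be the largest interval on which it exists and $\|\varrho\|<c_1+1$. Put $\eta_m=\varepsilon(\varrho_m-\hat\varrho_m)$ for $1\le m\le r+1$. Subtracting \eqref{eso} from \eqref{normal} cancels $u$. Since $\varepsilon|\dot\varrho_{r+1}|\le1$, the vector $\eta$ solves \eqref{incl} on $[0,t^*)$. Also $\|\eta(0)\|\le\varepsilon(c_1+c_F)\le\nu^{r+1}$. By \eqref{settle}, $\eta(t)=0$ whenever $\tau_1\le t<t^*$.

Evaluate $u^\circ$ along the actual trajectory. By \eqref{M}, $|u^\circ|\le M$ on $[0,t^*)$. Thus $|u-u^\circ|\le2M$ on that interval, and $u=u^\circ$ once $t\ge\tau_1$. The difference $d=\varrho-\varrho^\star$ satisfies $\dot d=A_cd+b(u-u^\circ)$ and $d(0)=0$. Therefore
\[
\|d(t)\|\le2Mc_0\int_0^{\min\{t,\tau_1\}}e^{-\lambda(t-s)}\,{\rm d}s\le\sigma e^{-\lambda t},\qquad0\le t<t^*.
\]
By \eqref{c1}, $\|\varrho\|\le c_1+\sigma<c_1+1$ on $[0,t^*)$. The states $z$ and $\eta$, and hence the observer state, are bounded there too. The solution can neither escape nor reach the boundary of $\Omega$, so $t^*=\infty$.

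This proves boundedness, \eqref{r1}, and \eqref{r3}. Finally, \eqref{r2} follows from \eqref{r3}, Theorem 1, and $e^{-\lambda t}\le\varphi(t)$. $\blacksquare$

\hd{Remark 3.} Case a) applies to all plants and graphs covered by Theorems 2 and 3 of Ran and Xie (2021). It removes their residual estimation and consensus errors, their restriction on $T$, their use of spectral data, and one of their two transmitted symbols. In their one-bit design the scaling function contracts per step by a factor $\gamma$ with $1-\gamma<\lambda_2^2/(2\sqrt N\lambda_N^2)$, where $\lambda_2$ and $\lambda_N$ are the extreme nonzero Laplacian eigenvalues. On a path, halving that bound takes at least a constant times $N^{9/2}$ steps. The bound \eqref{r2} halves every $O(N\log^2N)$ steps.

\hd{Remark 4.} Our linear counterpart is driven by Protocols I--III, so it differs from the Laplacian counterpart of Ran and Xie (2021), and in general so does the consensus value. As in that paper, $M$ and $\varepsilon^*$ depend on bounds for the local plant, although the controller never evaluates the functions $f_{im}$. The identity \eqref{r1} requires a continuous, noise-free output measurement. The precision of the numbers stored by the coders grows with time.

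\section{Limits on the Data Rate and the Convergence Rate}

We now show that cases b) and c) of Theorem 2 cannot be substantially improved. It suffices to consider the known plants $\dot y_i=u_i$, which belong to the class \eqref{plant}, with initial outputs in $(0,1)$.

A \emph{protocol} is now any family of deterministic causal local rules for which the closed loop is well posed. Memory and computation are unrestricted. We use only the following property.
\begin{itemize}
\item[(L)] The output of agent $i$ on $[0,kT]$, and its broadcast at step $k$, are determined by $y_i(0)$ and by what it received before step $k$.
\end{itemize}
For a protocol that achieves \eqref{goal}, let $E_{N,B}(t)$ be the supremum of $\max_i|y_i(t)-y_\infty|$ over all initial outputs and all graph sequences on $N$ agents that satisfy A3 with window length $B$.

\subsection{Two Symbols and Silence Are Not Enough}

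\hd{Theorem 3.} \emph{Let $N\ge5$, $q\le2$, and $0\le\sigma<1/3$. No protocol guarantees
\begin{equation}\label{pract}
\limsup_{t\to\infty}|y_i(t)-y_j(t)|\le\sigma,\qquad\limsup_{t\to\infty}\mathrm{dist}(y_i(t),\mathcal H)\le\sigma\qquad(i,j\in\mathcal V)
\end{equation}
for all initial outputs and all graph sequences satisfying A3 with $B=1$. This holds even if the agents know $N$ and $B$ and use different rules.}

\hd{Proof.} Suppose such a protocol exists. Take $a,a'\in(0,1)$ with $a'-a>3\sigma$.

First let all agents start at $a$. Let agents 1 and 2 always hear exactly each other, and let all other agents hear agent 1. By \eqref{pract}, $\limsup y_1\le a+\sigma$. By (L), this inequality holds in every run in which agents 1 and 2 start at $a$ and each always receives exactly what the other broadcasts. In the same way, $\liminf y_3\ge a'-\sigma$ in every run in which agents 3 and 4 start at $a'$ and each always receives exactly what the other broadcasts.

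Now start agents 3 and 4 at $a'$ and all others at $a$. We construct rooted graphs under which both conditions hold. The broadcasts at step $k$ are determined by the earlier graphs. Begin with the edges $(1,2),(2,1),(3,4),(4,3)$ and modify them as follows.

\emph{Case 1): some agent is silent.} Add edges from it to all other agents. It is a root, and the new edges deliver nothing.

\emph{Case 2): nobody is silent, and some $i\in\{1,2\}$ and $j\in\{3,4\}$ send the same symbol.} Let $j'$ be the other member of $\{3,4\}$. Replace $(j,j')$ by $(i,j')$, and add edges from $i$ to agents $5,\dots,N$. The path $i\to j'\to j$ shows that $i$ is a root.

\emph{Case 3): neither of the above.} Since $q\le2$, agents 1 and 2 send one symbol, agents 3 and 4 send the other, and agent 5 sends one of these two. If it agrees with agent 3, replace $(3,4)$ by $(5,4)$ and add edges from agent 1 to agents $5,\dots,N$. The path $1\to5\to4\to3$ shows that agent 1 is a root. If it agrees with agent 1, exchange the roles of the two pairs.

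In each case the graph has a root, and each of agents $1,\dots,4$ receives exactly what its partner broadcasts. Hence $\liminf(y_3-y_1)\ge a'-a-2\sigma>\sigma$, which contradicts \eqref{pract}. $\blacksquare$

\medskip
Thus under A3 the three levels $-1,0,1$ are enough, but the convention of replacing $0$ by silence must be given up.

\subsection{The Cost of Not Knowing the Network}

\hd{Theorem 4.} \emph{Suppose that all agents use one rule, with $q<\infty$ symbols and silence. Suppose that this rule achieves \eqref{goal} for every $N\ge2$, all initial outputs, and every graph sequence satisfying A3 with $B=1$. Then}
\[
E_{N,B}(kT)\ge\frac1{4qk+2}\qquad\text{for all }k\ge1,\ N\ge2,\ B\ge1 .
\]

\hd{Proof.} The idea is that each symbol at each step can certify only one upper and one lower threshold for the initial outputs. Between consecutive thresholds, an agent has no evidence that it may move its limit.

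A two-agent run extends to $N$ agents by adding agents that hear only agent 1. This preserves the existence of a root and, by (L), the outputs of the first two agents. So it suffices to treat $N=2$ and $B=1$. Fix $k\ge1$.

\emph{Step 1: thresholds.} A \emph{pair run} is a run of two agents that hear each other at every step. Let $\kappa<k$, and let $s$ be a symbol that is sent at step $\kappa$ in some pair run. Over all such pair runs, let $\alpha_{\kappa,s}$ be the infimum of the larger initial output, and let $\beta_{\kappa,s}$ be the supremum of the smaller one. There are at most $2qk$ of these numbers. Hence $(0,1)$ contains an open interval $J$ of length at least $1/(2qk+1)$ that contains none of them.

Take $a<a'$ in $J$, and let $y_1(0)=a$ and $y_2(0)=a'$. Define two runs $X_1$ and $X_2$ that follow the pair run before step $k$. From step $k$ on, the only edge is $(1,2)$ in $X_1$ and $(2,1)$ in $X_2$. We show that their limits are $a$ and $a'$.

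\emph{Step 2: a network with no initial output above $a$.} Let $K$ be the set of steps at which agent 1 receives a symbol in $X_1$, and let $s_\kappa$ be the symbol received at $\kappa\in K$. All these steps precede $k$. We have $\alpha_{\kappa,s_\kappa}\le a'$ and $\alpha_{\kappa,s_\kappa}\notin J$, so $\alpha_{\kappa,s_\kappa}<a$. There is therefore a pair run $Z_\kappa$, with both initial outputs below $a$, in which $s_\kappa$ is sent at step $\kappa$.

Form a new network. It contains agent 1 and one further agent, both starting at $a$; the latter always hears only agent 1. For each $\kappa\in K$ it also contains $k$ copies, numbered $0,\dots,k-1$, of the two agents of $Z_\kappa$ with their initial outputs. At step $n$ the remaining edges are as follows.
\begin{itemize}
\item Each agent in a copy numbered at most $n$ hears only agent 1.
\item Each agent in a copy numbered above $n$ hears only the agent that plays its partner in copy $n$ of the same pair.
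\item If $n\in K$, agent 1 hears only one member of copy $n$ of $Z_n$, chosen to be one that sends $s_n$ at step $n$ in $Z_n$. If $n\notin K$, agent 1 hears nobody.
\end{itemize}
Agent 1 is a root of every one of these graphs.

\emph{Step 3: the limits.} We claim that, before step $n$, all copies numbered at least $n$ have received exactly what they receive in their pair run. This is trivial for $n=0$. If it holds for $n$, then by (L) copy $n$ broadcasts at step $n$ as in its pair run. The copies with larger numbers then receive the correct symbols at step $n$, which gives the claim for $n+1$.

It follows that agent 1 receives, at every step, exactly what it receives in $X_1$. By (L) it has the same limit in both runs. No initial output of the new network exceeds $a$, so this limit is at most $a$. By \eqref{goal} for $X_1$ it is at least $a$. Thus $X_1$ has limit $a$. The symmetric argument, with agent 2 and the numbers $\beta_{\kappa,s}$, shows that $X_2$ has limit $a'$.

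By (L), $y_1(kT)$ is the same in $X_1$ and $X_2$. Hence $E_{2,1}(kT)\ge(a'-a)/2$. Letting $a$ and $a'$ approach the ends of $J$ completes the proof. $\blacksquare$

\hd{Remark 5.} Theorems 2 and 4 show that, for fixed $N$ and $B$, the best order of $E_{N,B}(t)$ for such rules is $1/t$ for every finite $q\ge3$. Real-valued averaging is exponential with the same lack of knowledge. Theorem 4 concerns the worst-case distance to the limit. It does not exclude faster convergence in individual runs, or a faster decay of the differences $y_i-y_j$. We do not claim that the dependence of $P$ on $N$ and $B$ is optimal.

\medskip
When $N$ and $B$ are known, the relevant limit is due to F\"ugger et al.\ (2021), who treat $B=1$. We repeat their argument with idle steps inserted.

\hd{Lemma 6.} \emph{Let $N\ge4$. Every protocol that achieves \eqref{goal} under A3 for given $N$ and $B$, even with unlimited messages, satisfies $E_{N,B}(n(N-2)BT)\ge2^{-n-1}$ for all integers $n\ge0$.}

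\hd{Proof.} For $i\in\{1,2,3\}$, let $\Psi_i$ consist of edges from agents $1,2,3$ to agent 4, the path $4\to\dots\to N$, and edges from $N$ to the two agents in $\{1,2,3\}\setminus\{i\}$. Agent $i$ is a root of $\Psi_i$ and hears nobody. Block $i$ consists of $(N-2)B$ steps. Every $B$th step is active and uses $\Psi_i$, and the other steps have no edges. Any sequence of blocks satisfies A3.

Fix the initial outputs. For a finite word $\pi$ of blocks, let $Y(\pi)$ be the set of limits over all infinite continuations of $\pi$ by blocks. Let $\{i,j,m\}=\{1,2,3\}$. The difference between $\pi i$ and $\pi j$ affects only agents $i$ and $j$ at the first active step of the last block. It affects agent $N$ at active step $N-2$ at the earliest, and so does not reach agent $m$ within the block. Continuing with block $m$ forever shows that $Y(\pi i)\cap Y(\pi j)\ne\emptyset$.

Since $Y(\pi)$ is the union of these three pairwise intersecting sets, one of them has at least half its diameter. Under block $i$ repeated from the start, agent $i$ hears nobody. Comparison with the run in which everyone starts at $y_i(0)$ shows that the limit is $y_i(0)$. So some word $\pi$ of length $n$ has $\mathrm{diam}\,Y(\pi)\ge2^{-n}|y_1(0)-y_2(0)|$. The outputs at the end of $\pi$ do not depend on the continuation, so the worst-case error at that time is at least half this diameter. Let $|y_1(0)-y_2(0)|\to1$. $\blacksquare$

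\medskip
With $\bar D=D$, Protocol II halves its error bound every $2(N-1)B$ steps. By Lemma 6, unlimited messages could improve this exponent by a factor of at most $2(N-1)/(N-2)\le3$.

\section{Example}

Consider the five pendulums with motor dynamics used in Ran and Xie (2021):
\[
\dot x_{i1}=x_{i2},\qquad\dot x_{i2}=x_{i3}-\mu_i\sin x_{i1}-\mu_i'\cos x_{i1},\qquad\dot x_{i3}=-x_{i3}+u_i+\sin2t,
\]
with $\mu_i=10+i$ and $\mu_i'=2+0.2i$. Here $r_i=3$, there is no zero dynamics, and
\[
|F_i|\le|\varrho_{i3}|+18(1+|\varrho_{i2}|)+1.
\]
One may therefore take $c_F=19(c_1+2)$ in \eqref{M}. Let the graph at each step be an arbitrary rooted digraph, so that $B=1$ and $D=4$.

We trace the first cut of Protocol II by hand, with $\bar D=4$ and $(a_1,\dots,a_5)=(0.1,0.3,0.6,0.8,0.9)$. The cut is at $\{1/2\}$. Suppose that during this window the graph alternates between the path $1\to\dots\to5$ and its reverse. The symbols evolve as
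\[
(+,+,-,-,-)\to(+,+,0,-,-)\to(+,0,0,-,-)\to(+,0,0,0,-)\to(0,0,0,0,-).
\]
The new values are $(0.5,0.5,0.5,0.5,0.9)$, all in the cell $[1/2,1]$. Both signs are still present after three steps, so the window length in Lemma 3 cannot be shortened here.

For any $T$ and any continuation by rooted graphs, Theorem 2 bounds the distance of the angles to their common limit by a constant times $2^{-t/(8T)}$. For five integrators on the same class of graphs, Lemma 6 excludes a guaranteed decay faster than $2^{-t/(3T)}$, and Theorem 3 excludes consensus with two symbols and silence.

\section{Conclusion}

We obtained semi-global exact output consensus of uncertain strict-feedback agents, by output feedback and at any sampling period, over switching digraphs with unlabelled and unacknowledged broadcasts. With a persistent root set, on--off pulses give exponential convergence without knowledge of the network. Under the joint spanning tree condition, deterministic protocols for five or more agents need exactly three transmitted symbols. Convergence is then exponential if a bound on $(N-1)B$ is known, while a single rule for all network sizes has optimal worst-case error of order $1/t$. It remains open how sender labels or randomization change these limits, and whether the common clock can be removed.

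\end{document}
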